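\documentclass[12pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,times}
\usepackage{algorithm,algpseudocode}
\DeclareMathOperator{\OPT}{OPT}
\DeclareMathOperator{\DA}{DA}
\DeclareMathOperator{\load}{load}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Price of Running to Completion with Bounded Buffers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A single processor with a buffer of $B$ bytes receives packets that have at most $L\le B$ bytes and need at most $k$ processing cycles each. We ask how much throughput, measured in bytes, is lost if the processor cannot suspend a packet and resume it later. Offline, the worst-case ratio between the preemptive and run-to-completion optima is at most $2$, and this constant is best possible. As $B/L$ grows, the worst-case ratio over all $k$ is $1+(1+o(1))\sqrt{L/(2B)}$. If a fixed number $d$ of packets may be in progress at once, it is $1+\Theta((L/B)^{d/(d+1)})$. Online, we consider run-to-completion policies that may discard the packet in service. For small $\eps$, $k\ge1/\eps$ and $B\ge2L$, the buffer size that such a policy needs in order to be $(1+\eps)$-competitive with the preemptive optimum is $\Theta(L\eps^{-2}\log k/\log(1/\eps))$, with or without randomization.
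\end{abstract}

\section{Introduction}

Many network processors run each packet to completion: once work on a packet begins, nothing else is processed until that packet is done. The design is simple, since no intermediate state has to be saved. Its weakness appears when processing requirements vary. While an expensive packet holds the processor, cheap packets collect behind it and may overflow the buffer. Multipass architectures avoid this by letting packets compete for the processor after every cycle~\cite{KKSS}.

Kogan, L\'opez-Ortiz, Nikolenko, Scalosub and Segal~\cite{KLNSS} introduced a model in which packets differ in both size and required work, and the goal is to transmit as many bytes as possible. They remark that the choice between running to completion and preempting may strongly affect throughput, and go on to analyze policies that are free to preempt. The remark raises a question which, to our knowledge, has not been studied: how much is preemption worth in this model?

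Equivalently, one may ask how much memory can replace it. A packet in service can block $k$ cheap packets of size $L$, which suggests that the buffer must grow with $kL$. We show that much less is needed. Offline, the answer can be bounded independently of $k$, and we find it up to the leading constant. Online, the dependence on $k$ is logarithmic.

\section{Our Contributions}

Let $m=B/L$. Let $\OPT$ be the optimal preemptive throughput, and let $\OPT_d$ be the optimum when at most $d$ packets may be started but unfinished at any time, as on a processor with $d$ hardware contexts. Thus $\OPT_1$ is the run-to-completion optimum. The \emph{price} $\Pi_d(B,L)$ is the supremum of $\OPT/\OPT_d$ over all $k$ and all inputs.

We first show that $\Pi_1\le2$ for every $B\ge L$, and that no smaller constant holds (Section~\ref{sec:two}). Our main result is the square-root law
\[
\Pi_1(B,L)=1+\frac1{\sqrt{2m}}+O(m^{-2/3})
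\]
of Section~\ref{sec:sqrt}. Section~\ref{sec:contexts} finds the exponent for every fixed $d$.

Section~\ref{sec:online} gives an online run-to-completion policy, which sometimes discards the packet in service, and a matching lower bound on the buffer size. The competitive ratio of this policy can be brought arbitrarily close to $1$ once $B$ is a large multiple of $L\log(k+1)$. For comparison, the large-buffer guarantees of~\cite{KLNSS}, with preemption allowed, are $2L$ and $k+3$. Table~\ref{tbl} collects the bounds.

\begin{table}[t]\centering\small
\renewcommand{\arraystretch}{1.5}
\begin{tabular}{|l|c|c|}\hline
Quantity & Lower bound & Upper bound\\\hline
$\Pi_1$, supremum over $B\ge L$ & $2$ & $2$\\
$\Pi_1$, $m\to\infty$ & $1+\frac1{\sqrt{2m}}-O(m^{-1})$ & $1+\frac1{\sqrt{2m}}+O(m^{-2/3})$\\
$\Pi_d$, $d$ fixed, $m\to\infty$ & $1+\Omega(m^{-d/(d+1)})$ & $1+O(m^{-d/(d+1)})$\\
$m$ needed for online ratio $1+\eps$ & $\Omega\big(\frac{\log k}{\eps^2\log(1/\eps)}\big)$ & $O\big(\frac{\log k}{\eps^2\log(1/\eps)}\big)$\\\hline
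\end{tabular}
\caption{Summary of results. The last row assumes small $\eps$, $k\ge1/\eps$ and $m\ge2$.}\label{tbl}
\end{table}

\section{Related Work}

Keslassy et al.~\cite{KKSS} studied heterogeneous processing for packets of equal size. They showed that the preemptive push-out policy that favors the least residual work is optimal. Our online lower bound uses equal sizes, so the loss it exhibits is due entirely to the lack of preemption. Variable sizes were added in~\cite{KLNSS}. For equal sizes and FIFO service, Kogan et al.~\cite{FIFO} gave an $O(\log k)$-competitive policy. We do not restrict the order of service. Hall, Posner and Potts~\cite{HPP} classified the complexity of non-preemptive scheduling with a finite input buffer.

The closest comparison of preemptive and non-preemptive throughput concerns jobs with deadlines and arbitrary values. Alon, Azar and Berlin~\cite{AAB} proved that allowing only $j\ge1$ preemptions per job costs a factor $\Theta(\log_{j+1}\min\{n,P\})$, where $n$ is the number of jobs and $P$ is the ratio of the extreme lengths. For total flow time, forbidding preemption costs a factor $\Theta(\sqrt n)$~\cite{KTW}; see~\cite{GSYZ} for tight online bounds. Both prices are unbounded, whereas ours is at most $2$.

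We borrow the representation of a preemptive schedule as a forest from~\cite{KTW,AAB}. The idea of abandoning a running job after enough better jobs have arrived is taken from work on flow time with rejections, in particular that of Lucarelli et al.~\cite{LTST}. Lemma~\ref{l:thin} is a standard use of total unimodularity.

\section{Model Description and Algorithmic Framework}

We use the single-processor model of~\cite{KLNSS}, with $B\ge L$. An input is a finite sequence of packets. Packet $p$ has an arrival slot $a(p)\ge0$, a size $\ell(p)\in\{1,\dots,L\}$ and a required work $r(p)\in\{1,\dots,k\}$, all known on arrival. We write $\ell(X)$ for the total size of a set $X$. In each slot, finished packets are transmitted, then new packets arrive, and then one stored packet may receive a cycle. During the arrival phase any packet may be discarded, and at most $B$ bytes may be kept. The throughput is the total size of the transmitted packets.

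An offline algorithm need only accept packets that it transmits. A \emph{schedule} of a set $P$ therefore gives each $p\in P$ exactly $r(p)$ slots, none earlier than $a(p)$, and gives no slot to two packets. Let $b(p)$ and $c(p)$ be the first and last slots of $p$. We say that $p$ \emph{finishes} in slot $c(p)$, has \emph{span} $[b(p),c(p)]$, and is \emph{stored} during $[a(p),c(p)]$. For $X\subseteq P$, let $\load_t(X)$ be the total size of the packets of $X$ stored in slot $t$. The schedule is \emph{feasible} if its load $\load_t(P)$ never exceeds $B$.

Now $\OPT$ is the maximum of $\ell(P)$ over feasible schedules, and $\OPT_d$ is the maximum over those in which every slot lies in at most $d$ spans. For $d=1$ we may assume that each packet occupies consecutive slots, by moving its slots to the front of its span. Throughout, $m=B/L$ and $n=\lfloor m\rfloor$.

An online \emph{run-to-completion policy} has at most one \emph{active} packet, which is processed in every slot until it finishes or is discarded. Discarding it is called an \emph{abort}. The other stored packets are \emph{waiting}. A policy is $\gamma$-competitive if its throughput is at least $\OPT/\gamma$ on every input. For a randomized policy we take the expected throughput on each fixed input.

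Our policy, Densest-with-Aborts, has a parameter $s\ge4$ and is shown in Algorithm~\ref{alg}. It uses the \emph{density} $\delta(p)=\ell(p)/r(p)$ and the \emph{threshold} $\tau(p)=sL/r(p)\ge s\delta(p)$. It does not need to know $k$.

\begin{algorithm}
\caption{$\DA_s$: one slot, after the transmission phase}\label{alg}
\begin{algorithmic}[1]
\For{each arriving packet}
  \State add it to the waiting packets
  \While{more than $B$ bytes are stored}
    \State push out a waiting packet of least density
  \EndWhile
\EndFor
\If{$p$ is active and the waiting packets of density $\ge\tau(p)$ have total size $\ge sL$}
  \State abort $p$
\EndIf
\State if no packet is active, activate a waiting packet of greatest density, if there is one
\State process the active packet, if there is one
\end{algorithmic}
\end{algorithm}

\section{Useful Properties of Schedules}

The schedules in this section need not be feasible.

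\begin{lemma}\label{l:fifo}
Take the slots occupied by a set $X$ of packets, possibly move some of them later while keeping them distinct, and deal them out to the packets of $X$ in order of arrival, earliest slots first. Then no packet is processed before it arrives.
\end{lemma}
\begin{proof}
Fix $q\in X$, and let $w$ be the total work of $q$ and the packets that follow it in this order. None of them arrives before $a(q)$, so at least $w$ of the slots are at or after $a(q)$. These packets receive the last $w$ slots.
\end{proof}

The next lemma trades a little buffer space for the removal of most preemptions.

\begin{lemma}\label{l:frames}
For every schedule $\sigma$ of $P$ and every $s>0$, there are a schedule $\sigma'$ of $P$ on the same slots and a set $Q\subseteq P$ such that
\begin{enumerate}
\item[(i)] $\ell(Q)\le\ell(P)/s$;
\item[(ii)] in every slot, the load of $\sigma'$ exceeds that of $\sigma$ by at most $sL$;
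\item[(iii)] in $\sigma'$, no other packet finishes within the span of a packet of $P\setminus Q$.
\end{enumerate}
In particular, the packets of $P\setminus Q$ have disjoint spans in $\sigma'$.
\end{lemma}
\begin{proof}
Starting from slot $0$, divide time into consecutive \emph{frames}. A frame ends as soon as the packets that finish in it under $\sigma$ have total size at least $sL$, or when $\sigma$ ends. If there are $K$ frames, then $(K-1)sL\le\ell(P)$.

Consider the schedules of $P$ on the slots of $\sigma$ in which no packet finishes in a later frame than under $\sigma$. All of them satisfy (ii). Indeed, a packet that is stored in slot $t$ now, but was not under $\sigma$, finished under $\sigma$ before $t$ and in the frame of $t$. Such packets have total size less than $sL$.

Among these schedules choose one that minimizes the sum, over packets, of the index of the finishing frame. Let $J_f$ be the set of packets finishing in frame $f$. Obtain $\sigma'$ by dealing out the slots of each $J_f$ in order of arrival, as in Lemma~\ref{l:fifo}. No packet of $J_f$ finishes after frame $f$, so by minimality all of them still finish in frame $f$.

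Let $Q$ contain the first packet of each nonempty $J_f$ with $f\ge2$. Then $\ell(Q)\le(K-1)L$, which gives (i). The span of a packet of $J_f\setminus Q$ lies inside frame $f$. Only packets of $J_f$ finish there, and they are processed one after another. This gives (iii).
\end{proof}

The extra space can be recovered by discarding a proportional share of the packets.

\begin{lemma}\label{l:thin}
Let $Y$ be a set of scheduled packets, $0\le\rho\le1$ and $\eta>0$. There is a set $X\subseteq Y$ with $\ell(X)\le\rho\,\ell(Y)$ and
\[
\load_t(X)\ge\frac{\rho}{1+\eta}\load_t(Y)-\frac L\eta\qquad\text{for every }t.
\]
\end{lemma}
\begin{proof}
Put $L_i=L(1+\eta)^{-i}$. For $i\ge0$, let $Y_i$ consist of the packets of $Y$ with size in $(L_{i+1},L_i]$, and let $n_i(t)$ of them be stored in slot $t$. Minimize $\sum_{p\in Y_i}\ell(p)x_p$ subject to $0\le x_p\le1$ and
\[
\sum_{p\in Y_i\text{ stored in }t}x_p\ge\lfloor\rho\,n_i(t)\rfloor\qquad\text{for every }t.
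\]
The point $x\equiv\rho$ is feasible. The ones in each column of the matrix are consecutive, so the matrix is totally unimodular and there is an integral optimum. It selects a set $X_i$ with $\ell(X_i)\le\rho\,\ell(Y_i)$ and
\[
\load_t(X_i)\ge(\rho\,n_i(t)-1)L_{i+1}\ge\frac{\rho}{1+\eta}\load_t(Y_i)-L_{i+1}.
\]
Take $X=\bigcup_iX_i$ and use $\sum_{i\ge0}L_{i+1}=L/\eta$.
\end{proof}

\section{Running to Completion with Arbitrary Buffers}\label{sec:two}

\subsection{Lower bound}

\begin{theorem}
For $L\ge2$ we have $\Pi_1(L+1,L)\ge(2L+1)/(L+2)$, which tends to $2$ as $L$ grows.
\end{theorem}
\begin{proof}
Let $B=L+1$ and $T=NB^2$. In $[0,T)$, a small packet of size $1$ and work $1$ arrives at every multiple of $B$, and a large packet of size $L$ and work $LB$ arrives at every multiple of $B^2$. Giving priority to the small packets transmits everything, so $\OPT=N(2L+1)$.

In a run-to-completion schedule, a large packet that finishes before slot $T$ runs during $L$ small arrivals, of which at most one can be kept. It therefore gains $L$ bytes and loses at least $L-1$. At most one large packet finishes later, since two do not fit in the buffer together. Hence $\OPT_1\le NB+N+L=N(L+2)+L$. Let $N\to\infty$.
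\end{proof}

\subsection{Upper bound}

\begin{theorem}\label{t:two}
For all $B\ge L$ and all inputs, $\OPT\le2\OPT_1$.
\end{theorem}

We construct two run-to-completion schedules whose throughputs add up to at least $\OPT$. A packet that is omitted from both will be paid for by packets that appear in both.

\begin{proof}
Take an optimal schedule, of a set $P$. Replace it by the schedule that always processes the stored packet whose original finishing slot is earliest. By the optimality of the earliest-deadline rule no packet finishes later, so the result is feasible. Call it $\sigma$; spans and the values $b,c$ refer to $\sigma$.

If $q\ne p$ is processed within the span of $p$, then $q$ has priority over $p$, and hence
\begin{equation}\label{eq:nest}
b(p)<a(q)\le c(q)<c(p).
\end{equation}
So any two spans are nested or disjoint, and inclusion defines a forest on $P$. Order siblings by time, and regard the roots as siblings. Let $D(p)$ be the set of proper descendants of $p$, and let $y(p)=\ell(D(p))$.

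\paragraph{Selection routine.}
We build sets $A_1,A_2$ by visiting packets from the roots down. A visited packet has a \emph{debt} $x(p)\ge0$, which is at most $\ell(p)+y(p)$ and at most the total size of its proper ancestors. Every root is visited with debt $0$. Writing $x=x(p)$ and $y=y(p)$, exactly one of the following cases applies.
\begin{itemize}
\item[\bf C1] $y\ge x+\ell(p)$. Omit $p$ from both sets. Divide the amount $x+\ell(p)$ among the children of $p$ in time order, giving each child $q$ as much debt as possible up to $\ell(q)+y(q)$. Visit all the children.
\item[\bf C2] $y<x$. Put $p$ and $D(p)$ into both sets.
\item[\bf C3] $x=0$ and $y<\ell(p)$. Put $p$ into $A_1$ and $D(p)$ into $A_2$.
\item[\bf C4] $0<x\le y<x+\ell(p)$. Put $D(p)$ into $A_1$. Put $p$ and $Y(p)$ into $A_2$, where $Y(p)$ is the shortest prefix of $D(p)$, in order of finishing, of total size at least $x$.
\end{itemize}
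Case C1 preserves the two bounds on debts. By induction from the leaves, the subtree of a visited packet $p$ contributes at least $\ell(p)+y(p)+x(p)$ to $\ell(A_1)+\ell(A_2)$. Summing over the roots gives $\ell(A_1)+\ell(A_2)\ge\OPT$.

\paragraph{The two schedules.}
Call the packets visited in C2--C4 \emph{terminal}. Their spans are disjoint, and their subtrees contain $A_1\cup A_2$. We schedule $A_i$ separately in the span of each terminal $p$. If $p\in A_i$, it takes the first slots of the span. The packets of $D(p)\cap A_i$ take the last slots, in order of arrival. By Lemma~\ref{l:fifo} this is a schedule, and it runs every packet to completion.

It remains to bound the load. A packet is \emph{late} in slot $t$ if it is stored then in the new schedule but not in $\sigma$. This can happen only if $t$ lies in the span of a terminal $p$ and the packet belongs to $D(p)$. The proper ancestors of $p$ are stored in slot $t$ under $\sigma$ and lie in neither set. So the new load is at most $B$ provided that the late packets have total size at most $x(p)$, or at most $x(p)+\ell(p)$ when $p\notin A_i$. This settles C2, C3, and the set $A_1$ in C4.

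Consider $A_2$ in C4, and let $z$ be the last packet of $Y(p)$. Up to and including slot $c(z)$, the late packets in this span belong to $Y(p)\setminus\{z\}$, whose size is less than $x(p)$. We claim that no packet of $A_2$ arrives in $(c(z),c(p)]$. The load then cannot rise in the rest of the span, and the proof is complete.

Suppose that $q\in A_2$ arrives in this interval. It is not an ancestor of $p$. It is not in the subtree of $p$ either, since $p$ and $Y(p)$ arrive by slot $c(z)$. So its span follows that of $p$. Hence there are siblings $u$ and $v$, with $u$ the earlier, whose subtrees contain $p$ and $q$ respectively. Both were visited. Packet $u$ falls under C1 or C4, so $x(u)\le y(u)$. Thus either $u$ and $v$ are roots, or the amount divided by their parent ran out no later than at $u$. In both cases $x(v)=0$. Then $v$ falls under C1 or C3, and $v\notin A_2$. So $q\in D(v)$, and~\eqref{eq:nest} gives $a(q)>b(v)>c(p)$, a contradiction.
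\end{proof}

\section{Running to Completion with Large Buffers}\label{sec:sqrt}

The constants hidden in this section are absolute.

\subsection{Lower bound}

\begin{theorem}\label{t:sqrt-lower}
As $m\to\infty$, $\Pi_1(B,L)\ge1+1/\sqrt{2m}-O(1/m)$. This holds even for packets of equal size and $k=O(m^{3/2})$.
\end{theorem}
\begin{proof}
All packets have size $L$, so the buffer holds $n$ of them. Put $v=\lfloor\sqrt{2n}\rfloor$, $N=\sum_{j=1}^v(j+1)$ and $T=N(v+1)$. Divide $[0,T)$ into windows numbered $v,v-1,\dots,1$ in this order, where window $j$ has $(j+1)(v+1)$ slots. The input consists of
\begin{itemize}
\item $n-2$ \emph{ballast} packets of work $T$, arriving in slot $0$;
\item a \emph{medium} packet $M_j$ of work $j(v+1)$ at the start of each window $j$;
\item $N$ \emph{short} packets of work $1$, one at each multiple of $v+1$ in $[0,T)$.
\end{itemize}
A preemptive schedule serves short packets at once, finishes each $M_j$ in its window, and serves the ballast last. It transmits all $n-2+v+N$ packets.

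We show that a run-to-completion schedule transmits at most $n+N$. Accepted ballast is stored throughout $[0,T)$. If no medium packet finishes before slot $T$, then all accepted ballast and medium packets are stored in slot $T-1$, and the bound follows.

Otherwise, let $j$ be the largest index for which $M_j$ finishes before slot $T$. Let $x$ count the accepted ballast packets and the accepted $M_i$ with $i>j$. Exactly $j$ short packets arrive while $M_j$ runs; suppose that $y$ of them are accepted. All these $x+y$ packets are stored in slot $c(M_j)$, so $x+y\le n$. The schedule transmits at most $x+j+(N-j+y)\le n+N$ packets.

The ratio is therefore at least $1+(v-2)/(n+N)$, and $N=n+O(\sqrt n)$.
\end{proof}

\subsection{Upper bound}

\begin{theorem}\label{t:sqrt-upper}
As $m\to\infty$, $\Pi_1(B,L)\le1+1/\sqrt{2m}+O(m^{-2/3})$.
\end{theorem}

There are two sources of loss: discarding preempted packets, and making room for the packets that wait when a preemption is removed. We obtain the exact constant by charging these two losses to disjoint sets of packets.

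\begin{proof}
Take an optimal schedule, of a set $P$. Put $s=m^{1/3}$ and $R=L\sqrt{2m}$.

\paragraph{Step 1: two layers.}
Apply Lemma~\ref{l:frames} to obtain $Q$, and let $F=P\setminus Q$. Move each $p\in F$ to the first $r(p)$ slots of its span, and shift the other work in that span to its end. By (iii), no packet finishes later. Next apply Lemma~\ref{l:frames} to the schedule of $Q$ alone, obtaining $Q'\subseteq Q$. Discard $Q'$ and put $G=Q\setminus Q'$.

We have lost at most $\ell(P)/s^2$ bytes, and the load is at most $B+2sL$. Each packet of $F$ occupies consecutive slots, and the packets of $G$ have disjoint spans. From now on, spans refer to this schedule.

\paragraph{Step 2: one layer.}
Let $g\in G$. Every other packet processed in the span of $g$ belongs to $F$ and is processed entirely inside that span. Let $I(g)$ consist of those that arrive after $b(g)$. To \emph{straighten} $g$, rearrange its span as follows. First run the packets of $F$ in the span that are not in $I(g)$, in their present order and without gaps. Then run $g$. Give the last slots of the span to $I(g)$, in order of arrival. This respects arrivals by Lemma~\ref{l:fifo}. Only packets of $I(g)$ can finish later than before, so the load rises only within the span, and by at most $\ell(I(g))$.

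Draw $x$ uniformly from $[0,R]$. Straighten every $g\in G$ with $\ell(I(g))\le x$, and discard the rest of $G$. The resulting schedule $\sigma_x$ runs every packet to completion and has load at most $B+2sL+x$.

Independently of $x$, choose sets $Z(g)\subseteq I(g)$ with
\[
\min\{\ell(I(g)),R\}\le\ell(Z(g))\le R+L,
\]
and let $Z$ be their disjoint union. Packet $g$ is discarded with probability at most $\ell(Z(g))/R$. The expected loss in this step is therefore at most $L\,\ell(Z)/R=\ell(Z)/\sqrt{2m}$.

\paragraph{Step 3: restoring feasibility.}
The packets of $Z(g)$ are stored only within the span of $g$, so $\load_t(Z)\le R+L$ in $\sigma_x$. Let $Y$ consist of the packets of $\sigma_x$ outside $Z$. In any slot where $\sigma_x$ has load above $B$, we have $\load_t(Y)\ge B-R-L$. Apply Lemma~\ref{l:thin} to $Y$ with
\[
\eta=\frac1s,\qquad\rho=\Big(1+\frac1s\Big)\frac{x+3sL}{B-R-L};
\]
here $0\le\rho\le1$ for large $m$. Discarding the resulting set lowers the load of every overloaded slot by at least $x+2sL$, so the schedule becomes feasible. This costs at most $\rho\,(\ell(P)-\ell(Z))$, and
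\[
\mathbb E\rho=\Big(1+\frac1s\Big)\frac{\sqrt{m/2}+3s}{m-\sqrt{2m}-1}=\frac1{\sqrt{2m}}+O(m^{-2/3}).
\]

The total expected loss of the three steps is at most $\big(1/\sqrt{2m}+O(m^{-2/3})\big)\ell(P)$. Some value of $x$ loses no more than this, and the theorem follows.
\end{proof}

\section{Processing with Several Contexts}\label{sec:contexts}

\subsection{Lower bound}

\begin{theorem}
For fixed $d\ge1$ and $m\to\infty$, $\Pi_d(B,L)\ge1+\big(\frac1{2(d+1)}-o(1)\big)m^{-d/(d+1)}$.
\end{theorem}
\begin{proof}
All packets have size $L$. Put $u=\lfloor n^{1/(d+1)}/(d+1)\rfloor$, $w_i=((d+1)u)^i$ and $T=w_{d+1}\le n$. For $0\le i\le d$, a packet of \emph{level} $i$, with work $w_i$, arrives at each multiple of $(d+1)w_i$ in $[0,T)$. In addition, $n-d-1$ ballast packets of work $T$ arrive in slot $0$. There are at most $n+2T/(d+1)\le2n$ packets. A preemptive schedule transmits them all by giving level $i$ the slots of $[0,T)$ congruent to $i$ modulo $d+1$ and serving the ballast afterwards.

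Suppose that a feasible schedule omits $x$ ballast packets and $y$ others, with $x+y<u-d-1$. During $[0,T)$ it has room for only $d+1+x$ packets besides the ballast. An interval $I\subseteq[0,T)$ of at least $w_{i+1}$ slots contains at least $u$ arrivals of level $i$. At most $y$ of them are omitted, and at most $d+1+x$ are stored in the last slot of $I$. So one of them has its span inside $I$, and this span has at least $w_i$ slots.

Starting from $I=[0,T)$ and taking $i=d,\dots,0$, we find $d+1$ nested spans. Hence a schedule with $d$ contexts omits at least $u-d-1$ packets, and $\Pi_d\ge1+(u-d-1)/(2n)$.
\end{proof}

\subsection{Upper bound}

\begin{theorem}
For all $d\ge1$, $B\ge L$ and all inputs, $\OPT_d\ge\big(1-(2d+3)m^{-d/(d+1)}\big)\OPT$.
\end{theorem}
\begin{proof}
Put $s=m^{1/(d+1)}$ and $\rho=2(ds+1)/m$. If $\rho>1$, the claim is trivial. Otherwise take an optimal schedule, of a set $P_0$. For $i=1,\dots,d$, apply Lemma~\ref{l:frames} to the current schedule of $P_{i-1}$, and call the resulting set $P_i$. Discard $P_d$. Each of the $d$ sets $P_{i-1}\setminus P_i$ has disjoint spans, so $d$ contexts suffice. The load is at most $B+dsL$.

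Now discard the set given by Lemma~\ref{l:thin} for all remaining packets, with $\eta=1$. The load falls to at most $(1-\rho/2)(B+dsL)+L\le B$. The fraction of $\OPT$ lost is at most $s^{-d}+\rho\le(2d+3)s/m$.
\end{proof}

\section{Online Run-to-Completion Policies}\label{sec:online}

\subsection{Lower bound}

An online policy can be left with a backlog at each of many time scales. This is what makes the required buffer grow with $k$.

\begin{theorem}\label{t:on-lower}
Let $0<\eps\le2^{-17}$, $k\ge1/\eps$ and $B\ge2L$. If some randomized run-to-completion policy is $(1+\eps)$-competitive, even just on packets of size $L$, then
$B=\Omega\big(L\eps^{-2}\log k/\log(1/\eps)\big)$.
\end{theorem}
\begin{proof}
Let $u\ge256$ be the largest multiple of $4$ not exceeding $1/(512\eps)$, and put $K=2u^2+1\le\eps^{-2}$. Let $H\ge1$ be the largest integer with $uK^{H-1}\le k$. Then $K^{2H}\ge uK^H>k$, so $H\ge\log k/(4\log(1/\eps))$.

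The input has $H$ consecutive stages, and all packets have size $L$. Stage $i$ has time unit $w=K^{H-i}$. In its full form it lasts $2u^2w$ slots. Counting from its start, a \emph{short} packet of work $w$ arrives at each multiple of $2w$, and a \emph{long} packet of work $uw$ at each multiple of $2uw$. We cut the stage off after $2wJ_i$ slots, where the $J_i$ are independent and uniform in $\{1,\dots,u^2\}$. Immediately after the last stage comes a burst of $n$ packets of work $1$.

Let $N\le2Hu^2$ be the number of packets before the burst. A preemptive schedule alternates $w$ slots of short work with $w$ slots of long work, storing at most two packets. It omits at most the last long packet of each stage, and so transmits at least $N-H+n$ packets.

Let $X_i$ count the packets of stage $i$ that the policy has not finished when that stage ends, including discarded ones. All later stages together last at most $2u^2(K^{H-i}-1)/(K-1)<K^{H-i}$ slots. So of these $X_i$ packets, only an active one can finish before the burst. From the burst on, at most $n$ packets finish. The policy thus transmits at most $N-\sum_iX_i+H+n$ packets.

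We claim that $\mathbb EX_i\ge u/64$. Fix the random choices of the policy and the earlier stages, and run the policy on the full stage $i$. Its behavior before the cut does not depend on $J_i$.
\begin{itemize}
\item Suppose that fewer than $u/4$ long packets of the stage finish in this run. Then $X_i\ge u/4$ whenever $J_i>u^2/2$.
\item Otherwise, each of at least $u/4$ long packets runs without interruption through $u/2$ short arrivals. If the cut falls just before one of the last $u/4$ of these arrivals, the first $u/4$ are unfinished. This gives at least $u^2/16$ values of $J_i$ with $X_i\ge u/4$.
\end{itemize}
In both cases $X_i\ge u/4$ with probability at least $1/16$, which proves the claim.

In expectation, the policy falls short of the optimum by at least $H(u/64-2)\ge Hu/128$ packets. If it is $(1+\eps)$-competitive, then
\[
Hu/128\le\eps(n+2Hu^2)\le\eps n+Hu/256 .
\]
Hence $n\ge Hu/(256\eps)$, as required.
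\end{proof}

\subsection{Upper bound}

\begin{theorem}\label{t:on-upper}
Let $s\ge4$, $m\ge4$ and $h=\ln(k+1)/\ln(s/2)$. On every input, the throughput of $\DA_s$ is at least
\[
\Big(1-\frac1s-\frac{3sh+2}m\Big)\OPT .
\]
\end{theorem}

We may assume that the factor is positive. Put $\alpha=1-(2sh+2)/m\in(0,1)$, and let $S$ denote the total size of the packets activated so far. We show that $\DA_s$ activates enough bytes, and then that it aborts few of them.

\begin{lemma}\label{l:activated}
At the end of the execution, $S\ge\alpha\OPT$.
\end{lemma}
\begin{proof}
Run an optimal schedule alongside $\DA_s$. Let $O$ be the set of packets it has accepted so far, and let $r^*(q)$ be the residual work of $q\in O$, which is zero once $q$ is finished. For a price $\lambda\ge0$ per cycle, define
\[
\Phi(\lambda)=\alpha\sum_{q\in O}\big(\ell(q)-\lambda r^*(q)\big)^+,\qquad
\Psi(\lambda)=S+\sum_{q\text{ waiting}}\big(\ell(q)-\lambda r(q)\big)^+ .
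\]
Both functions are convex and nonincreasing. We compare $\Delta=\Phi-\Psi$ with the concave increasing function
\[
E(\lambda)=\frac{2sL}{\ln(s/2)}\ln\Big(1+\frac{k\lambda}L\Big),\qquad E(0)=0,\quad E(L)=2sLh .
\]

For a packet $p$ with work $r$, density $\delta$ and threshold $\tau$, let $E_p(\lambda)=E(\lambda)$ for $\lambda\le\delta$, and $E_p(\lambda)=E(\delta)+r(\lambda-\delta)$ for $\lambda\ge\delta$. Since $L/k+\delta\le2L/r$, we have $(L/k+\tau)/(L/k+\delta)\ge s/2$, and so $E(\tau)\ge E(\delta)+2sL$. As $r\tau=sL$, it follows that
\begin{equation}\label{eq:slack}
E_p(\tau)\le E(\tau)-sL .
\end{equation}
By the concavity of $E$, this implies that $E_p\le E$ on $[0,\tau]$ and that $r\le E'(\delta)$. Thus $E_p$ is concave too.

We prove that the following hold for all $\lambda\ge0$ after every event.
\begin{itemize}
\item[\bf I1] $\Delta(\lambda)\le E(\lambda)$.
\item[\bf I2] If $p$ is active with residual work $r'$, then $\Delta(\lambda)+\lambda r'\le E_p(\lambda)$.
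\end{itemize}
Initially $\Delta=0$. Transmissions and aborts do not change $\Delta$. An arrival raises $\Psi$ at least as much as $\Phi$. Three kinds of events remain.

\emph{Push-out of a waiting packet $q$.} Nothing changes for $\lambda\ge\delta(q)$. Since $\delta(q)\le L$, we still have $\Delta(L)\le2sLh$. More than $B-2L$ bytes remain waiting, so $\Psi(0)-\Psi(L)>B-2L$. The unfinished packets of $O$ fit in the buffer, so $\Phi(0)-\Phi(L)\le\alpha B$. Therefore
\[
\Delta(0)\le2sLh+\alpha B-(B-2L)=0 .
\]
Both invariants thus hold at the two ends of $[0,\delta(q)]$. Every waiting packet has density at least $\delta(q)$, so $\Psi$ is affine on this interval. There the left-hand sides of I1 and I2 are convex and the right-hand sides are concave, so the invariants hold throughout.

\emph{Activation of $p$.} This raises $\Psi(\lambda)$ by $\min\{\ell(p),\lambda r\}$, which preserves I1 and gives I2 for $\lambda\le\delta$. Just before the activation $\Psi$ was constant on $[\delta,\infty)$, because $p$ was a densest waiting packet. So for $\lambda>\delta$ we had $\Delta(\lambda)\le\Delta(\delta)\le E(\delta)$. Afterwards, $\Delta(\lambda)+\lambda r\le E(\delta)-\ell(p)+\lambda r=E_p(\lambda)$.

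\emph{A processing phase.} Here $\Psi$ is unchanged and $\Phi(\lambda)$ rises by at most $\lambda$. If $\DA_s$ is idle, then $\Psi$ is constant, and $\Delta(\lambda)\le\Delta(0)\le0$. If it processes $p$, then $r'$ falls by one, so I2 is preserved. This gives I1 for $\lambda\le\tau$. The waiting packets of density at least $\tau$ have total size less than $sL$, since $p$ has either just been activated or has passed the abort test. So for $\lambda>\tau$, inequality~\eqref{eq:slack} gives
\[
\Delta(\lambda)\le\Delta(\tau)+\Psi(\tau)-\Psi(\lambda)\le E_p(\tau)+sL\le E(\lambda).
\]

When both buffers are finally empty, I1 at $\lambda=0$ reads $\alpha\OPT\le S$.
\end{proof}

\begin{lemma}\label{l:aborts}
The number of aborts is at most $S/(sL)+hS/(B-2L)$, where $S$ has its final value.
\end{lemma}
\begin{proof}
For an aborted packet $p$, let $W(p)$ be the set of packets of density at least $\tau(p)$ that are waiting at the abort. Then $\ell(W(p))\ge sL$. These packets are denser than $p$, so they arrived while $p$ was active. Hence the sets $W(p)$ are disjoint. The \emph{recovery period} of $p$ runs from its abort until the first moment at which no packet of density at least $\tau(p)$ is waiting.

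Suppose that the recovery periods of $p_1,\dots,p_j$, aborted in this order, are open at the same moment. Packet $p_{i+1}$ was activated during the period of $p_i$, so $\tau(p_{i+1})\ge s\delta(p_{i+1})\ge s\tau(p_i)$. Also $\tau(p_1)\ge sL/k$, and $\tau(p_j)\le L$ because no density exceeds $L$. Hence $j\le\log_sk\le h$.

If no packet of density at least $\tau(p)$ is pushed out during the period of $p$, then all of $W(p)$ is activated. There are at most $S/(sL)$ such aborts.

Otherwise, consider the last such push-out in the period. It leaves more than $B-2L$ bytes waiting, all in packets of density at least $\tau(p)$, and all of these are activated during the period. Each activation lies in at most $h$ periods, so there are at most $hS/(B-2L)$ aborts of this kind.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:on-upper}]
Every activated packet is transmitted or aborted, and an abort loses at most $L$ bytes. By Lemmas~\ref{l:activated} and~\ref{l:aborts}, the throughput is at least $\big(1-\frac1s-\frac h{m-2}\big)\alpha\OPT$. Now use $h/(m-2)\le sh/m$.
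\end{proof}

\begin{corollary}
Let $0<\eps\le1$ and $s=4/\eps$. Then $\DA_s$ is $(1+\eps)$-competitive whenever
\[
\frac BL\ge\frac{48\ln(k+1)}{\eps^2\ln(2/\eps)}+\frac8\eps .
\]
Under the assumptions of Theorem~\ref{t:on-lower}, this buffer size is optimal up to an absolute constant factor.
\end{corollary}
\begin{proof}
The factor in Theorem~\ref{t:on-upper} is at least $1-\eps/2\ge1/(1+\eps)$. For $k\ge1/\eps\ge2$, the displayed bound is $O(\eps^{-2}\log k/\log(1/\eps))$.
\end{proof}

\section{Conclusion}

For a single processor with a bounded buffer, preemption never does more than double the optimal number of transmitted bytes. With a large buffer its worst-case relative gain is asymptotically $\sqrt{L/(2B)}$, however widely the processing requirements vary, and each further context improves the exponent. An online policy that may abort can also do without preemption, provided that its buffer grows logarithmically with $k$.

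We have not determined the leading constant for $d\ge2$ contexts or the second-order term for $d=1$. It also remains open how much buffer an online policy needs when it has a fixed number $d\ge2$ of contexts.

\end{document}
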